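\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sym}{\mathrm{sym}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}

\title{Size bounds for universal set families:\\ nonnegative submodular and determinantal functions}
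\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A universal family is a fixed collection of subsets of $[n]$ which contains a good solution for every function in a given class. We prove lower bounds on the size of such families, and give constructions that come close to them, in two settings.

For general nonnegative submodular functions, the benchmark is the expected value of a uniformly random set. Reaching $1-\epsilon$ times this value requires $2^{\Omega(\min\{n,1/\epsilon^2\})}$ sets, and as many queries for any deterministic adaptive algorithm. We show that $n^{\tilde O(1/\epsilon^2)}$ sets suffice, improving the recent bound $n^{\tilde O(1/\epsilon^4)}$.

For nonnegative determinantal functions (a class containing log-determinants, Gaussian mutual information, and connectivity functions of subspace arrangements in characteristic zero), the benchmark is the maximum. In the symmetric case, any random set that separates each pair with probability at least $\theta$ achieves the factor $\theta$, exactly as for Max Cut. Hence $\lceil\epsilon^{-2}\ln n\rceil$ sets achieve $\frac12-\epsilon$, which is optimal within a factor $O(\log\frac1\epsilon)$ for small fixed $\epsilon$ and large $n$. For the factor $\frac12$ and $n$ a power of two, the optimal size is $n/2-O(\log n)$. The guarantee fails in every positive characteristic.
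\end{abstract}

\section{Introduction}

In unconstrained submodular maximization, we have a value oracle for a nonnegative function on the subsets of $V=[n]$, and we look for a set of large value. The function is assumed to have the following property.

\begin{definition}
A function $f:2^V\to\R$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subset V$. It is \emph{symmetric} if it takes equal values on complementary sets.
\end{definition}

Graph cuts are the standard example. Two others, both used in machine learning, are the logarithm of a principal minor of a positive definite matrix \cite{GKT} and the mutual information between a set of jointly Gaussian variables and its complement \cite{KSG}.

The simplest algorithm ignores the oracle and returns a uniformly random set $R\subset V$. We write
$$\mu(f)=\E[f(R)].$$
Feige, Mirrokni and Vondr\'ak \cite{FMV} proved that $\mu(f)\ge\frac14\max f$, and that $\mu(f)\ge\frac12\max f$ if $f$ is symmetric.

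Chekuri, Ueltzen and Vondr\'ak \cite{CUV} studied the deterministic counterpart of this algorithm, which returns the best member of a fixed \emph{universal family} $\cF\subset2^V$. They obtained the factor $\Omega(1/\log n)$ with $O(\log n)$ sets, and $\Omega(\log\log n/\log n)$ with $n^{o(1)}$ sets. They showed that pairwise independence, which suffices for graph cuts, can lose a factor of $\sqrt{\log n}$ on a binary matroid. They also found non-explicit families of polynomial size with factor $\frac14-\epsilon$ for classes whose members have descriptions of polynomial length, such as representable matroids. Their sampling argument in fact reaches $(1-\epsilon)\mu(f)$ on such a class with $\poly(n)/\epsilon$ sets.

Adamczyk, Ueltzen and Vondr\'ak \cite{AUV} then treated all nonnegative submodular functions. They reach $(\frac14-\epsilon)\max f$ with $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ sets, and $(1-\epsilon)\mu(f)$ with $n^{O(\epsilon^{-4}\log(1/\epsilon))}$ sets. These families are far larger than what graph cuts require, namely $O(\epsilon^{-2}\log n)$ sets for the factor $\frac12-\epsilon$. This leads to our question:

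\medskip
{\em Is an exponential dependence on $1/\epsilon$ necessary in order to match a random set, and which submodular functions need no more sets than graph cuts do?}

\subsection{Our results}

\paragraph{Universal families for submodular functions.}
We show that the exponential dependence is necessary. Thus the bound $\poly(n)/\epsilon$ above does not extend to all submodular functions, even if adaptive queries are allowed.

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $\epsilon\in(0,1)$. Each of the following implies $\ln(m+1)\ge c\min\{n,1/\epsilon^2\}$, where $c>0$ is an absolute constant.
\begin{enumerate}
\item[(i)] Some family $\cF$ of $m$ sets satisfies $\max_{S\in\cF}f(S)\ge(1-\epsilon)\mu(f)$ for every nonnegative submodular $f$.
\item[(ii)] Some deterministic algorithm with fewer than $m$ adaptive queries finds a set of value at least $(1-\epsilon)\mu(f)$ for every nonnegative submodular $f$.
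\item[(iii)] Some deterministic algorithm with at most $m$ adaptive queries estimates $\mu(f)$ with error at most $\epsilon\mu(f)$ for every nonnegative monotone submodular $f$.
\end{enumerate}
\end{theorem}

In particular, every family of polynomial size falls short of $\mu(f)$ by a fraction $\Omega(1/\sqrt{\log n})$ for some $f$. The power of $1/\epsilon$ in Theorem~\ref{thm:lower} is the right one.

\begin{theorem}\label{thm:upper}
For every $n\ge2$ and $\epsilon\in(0,1)$, there is a distribution $\cD$ supported on $n^{O(\epsilon^{-2}\log^6(2/\epsilon))}$ sets such that every nonnegative submodular $f$ satisfies
$$(1-\epsilon)\mu(f)\le\E_{S\sim\cD}[f(S)]\le\mu(f).$$
\end{theorem}

For $\epsilon\ge n^{-1/2}$, the two theorems determine the logarithm of the optimal size within a factor $O(\log n\cdot\log^6(2/\epsilon))$. For example, if $\epsilon=n^{-\gamma}$ with fixed $\gamma\in(0,\frac12]$, the optimal size is $\exp(n^{2\gamma+o(1)})$. We stress that the benchmark here is $\mu(f)$. Theorem~\ref{thm:lower} gives no lower bound for the weaker goal $(\frac14-\epsilon)\max f$.

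\paragraph{Universal families for determinantal functions.}
For approximating the maximum, we identify a large class that behaves like graph cuts.

\begin{definition}
Let $\Sigma$ be a positive definite Hermitian matrix whose index set is divided into blocks of arbitrary sizes, one for each $v\in V$. Let $\Sigma_S$ be the principal submatrix formed by the blocks in $S$. We call $S\mapsto\ln\det\Sigma_S$ a \emph{log-determinant function}; its value at $\emptyset$ is $0$. A function is \emph{determinantal} if it lies in the closed convex cone generated by the log-determinant functions and the real constants.
\end{definition}

Determinantal functions are submodular. They include the three examples above, as well as the rank and connectivity functions of matroids and subspace arrangements over any field of characteristic zero (Section~\ref{sec:examples}). As in \cite{CUV}, we use the symmetrization
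$$f_{\sym}(S)=f(S)+f(V\setminus S)-f(\emptyset)-f(V),$$
which is nonnegative and submodular whenever $f$ is submodular. Given weights $w_{uv}\ge0$ on the unordered pairs of $V$, let $\cut_w(S)$ be the weight of the pairs separated by $S$, and let $|w|$ be the total weight.

\begin{theorem}\label{thm:graph}
For every determinantal $f$, there are weights $w\ge0$ such that
$$\cut_w(S)\le f_{\sym}(S)\le|w|\qquad\text{for all }S\subset V.$$
\end{theorem}

There is no loss in the constants, and no dependence on the block sizes or the condition number. So the usual edge-by-edge analysis of Max Cut applies to the whole class.

\begin{corollary}\label{cor:separate}
Let $n\ge2$, and let $S$ be a random set that separates each pair of elements with probability at least $\theta\ge0$. Every nonnegative determinantal $f$ satisfies
$$\E[f(S)+f(V\setminus S)]\ge\theta\max_{A\subset V}\big(f(A)+f(V\setminus A)\big).$$
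In particular, $\E[f(S)]\ge\theta\max f$ if $f$ is also symmetric.
\end{corollary}

A uniformly pairwise independent distribution, in which membership indicators are unbiased and pairwise independent, has $\theta=\frac12$. We also obtain the following size bounds.

\begin{theorem}\label{thm:size}
For $n\ge2$, let $m(n,\epsilon)$ be the least size of a family $\cF$ such that $\max_{S\in\cF}f(S)\ge(\frac12-\epsilon)\max f$ for every nonnegative symmetric determinantal $f$.
\begin{enumerate}
\item[(i)] If $n$ is a power of $2$, then $\frac n2-\frac12\log_2n-1\le m(n,0)\le\frac n2$.
\item[(ii)] If $\epsilon\in(0,\frac18]$, then $m(n,\epsilon)\le\lceil\epsilon^{-2}\ln n\rceil$. If also $n\ge n_0(\epsilon)$, then $m(n,\epsilon)\ge\frac{c\ln n}{\epsilon^2\ln(1/\epsilon)}$ for an absolute constant $c>0$.
\end{enumerate}
Without symmetry, for the factor $\frac14-\frac\epsilon2$, the same lower bounds and twice the upper bounds hold.
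\end{theorem}

The lower bounds hold already for cut functions of graphs, or of directed graphs in the non-symmetric case. For matroids representable in characteristic zero, the upper bound replaces the families of polynomial size in \cite{CUV,AUV} by the coordinates of any binary code of relative distance close to $\frac12$.

The restriction on the field is necessary in Corollary~\ref{cor:separate}. Characteristic $2$ is excluded by the Reed--Muller example of \cite{CUV}, and we extend that example to the other primes.

\begin{theorem}\label{thm:charp}
Let $p$ be an odd prime and $n=p^d$ with $d\ge1$. There are a uniformly pairwise independent distribution on $2^V$ and an $\F_p$-representable matroid with nonzero connectivity function $f$, such that $f(S)\le\frac{C}{\sqrt d}\max f$ for every $S$ in the support. Here $C$ is an absolute constant.
\end{theorem}

\subsection{Other related work}

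Balcan and Harvey \cite{BH} construct matroids of low rank on prescribed sets with small intersections. It is shown in \cite{AUV} that polynomially many independent random sets can miss $\mu(f)$ by a factor close to $2$. Both results concern sets in general position. Theorem~\ref{thm:lower} applies to every family, and its gap is necessarily smaller. Since $\mu(f)$ is a value of the multilinear extension of $f$, part (iii) also limits the deterministic estimation of that extension, a direction proposed by Buchbinder and Feldman \cite{BF}.

We derive Theorem~\ref{thm:upper} from the distribution of \cite{AUV}, by combining independent samples through the tribes function of Ben-Or and Linial \cite{BL}. The idea of amplifying with a monotone, noise-sensitive function comes from O'Donnell \cite{OD}.

For graph cuts, Corollary~\ref{cor:separate} is classical; see \cite{LW}. Plevrakis, Ragavan and Weinberg \cite{PRW} proved that $\Theta(\log n)$ deterministic cut queries are necessary and sufficient for any fixed factor below $\frac12$, and that $\Omega(n)$ are necessary above $\frac12$. Their linear bound uses vectors orthogonal to all queries, as does ours at exactly $\frac12$. Theorem~\ref{thm:graph} cannot be turned into a pointwise approximation: the cut function of one hyperedge is determinantal, and graphs approximate it only within $\Omega(n)$ \cite{DDSSS}.

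The scaling step in the proof of Theorem~\ref{thm:graph} is modeled on Forster's isotropic position \cite{Forster}. Bounding ranks from below by Frobenius norms of commutators goes back to the dimension expanders of Lubotzky and Zelmanov \cite{LZ}.

\section{Universal families for submodular functions}

For $S\subset V$, let $x^S\in\{-1,1\}^V$ be the vector equal to $1$ exactly on $S$.

\subsection{A lower bound for arbitrary families}

We start from a concave function of $|S|$ with a sharp peak at $n/2$, of relative width $1/\lambda$. Near the peak it is strictly submodular, with enough slack to absorb a smooth perturbation. The perturbation is a soft maximum that recognizes the $m$ given sets. Its second derivatives grow only like $\ln m$, so $\lambda\approx\sqrt{\ln m}$ is enough.

\begin{lemma}\label{lem:pair}
Let $m\ge1$ with $\ln(m+1)\le n/640$, and put $\lambda=16\sqrt{\ln(m+1)}$. There is a submodular $f_0:2^V\to[0,\lambda+1]$ with the following property. For every family $\cF$ of at most $m$ sets, some submodular $f_1:2^V\to[0,\lambda+1]$ agrees with $f_0$ on $\cF$ and satisfies
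$$\mu(f_1)\ge\max f_0+\tfrac16.$$
Both functions become monotone after adding $2(\lambda+1)|S|/n$.
\end{lemma}

\begin{proof}
Put $\beta=16\ln(m+1)$, so that $11<\beta\le n/40$ and $\lambda=4\sqrt\beta$. Call a $C^2$ function $G:\R^V\to[0,1]$ \emph{admissible} if
$$|\partial_vG|\le\frac2n\qquad\text{and}\qquad|\partial_u\partial_vG|\le\frac{2\beta+7}{n^2}$$
everywhere, for all $u,v$. For such $G$, define
$$t(x)=\frac1n\sum_vx_v,\qquad Z(x)=\cosh(\lambda t(x))+1+G(x),\qquad f_G(S)=\lambda+1-\ln Z(x^S).$$
On $[-1,1]^V$ we have $2\le Z\le e^{\lambda+1}$, so $f_G$ takes values in $[0,\lambda+1]$. Write $a=\cosh(\lambda t)$ and $b=\sinh(\lambda t)$. Then $|\partial_v\ln Z|\le(\lambda|b|+2)/(nZ)\le(\lambda+1)/n$, which gives the statement about monotonicity. Using $a^2-b^2=1$ and $a\ge\max\{1,|b|\}$, we get
\begin{align*}
n^2Z^2\,\partial_u\partial_v\ln Z
&=(a+1+G)(\lambda^2a+n^2\partial_u\partial_vG)-(\lambda b+n\partial_uG)(\lambda b+n\partial_vG)\\
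&\ge\lambda^2a-(a+2)(2\beta+7)-4\lambda|b|-4\\
&\ge a(\lambda^2-6\beta-4\lambda-25)\\
&=a(10\beta-16\sqrt\beta-25)>0.
\end{align*}
Integrating over the two-dimensional faces of $[-1,1]^V$ shows that $f_G$ is submodular.

Let $f_0$ be the function obtained from $G\equiv1$. It does not depend on $\cF$, and $\max f_0\le\lambda+1-\ln3$. Given $\cF$, define
$$L(x)=\frac1\beta\ln\Big(1+\sum_{S\in\cF}e^{\beta\langle x,x^S\rangle/n}\Big).$$
Then $L\ge0$, and $L(x^S)\ge1$ for $S\in\cF$. Draw $y$ from $\{0\}\cup\{x^S:S\in\cF\}$ with probability proportional to $e^{\beta\langle x,y\rangle/n}$. We have $\partial_vL=\E[y_v]/n$ and $\partial_u\partial_vL=\beta\operatorname{Cov}(y_u,y_v)/n^2$. Hence $|\partial_vL|\le1/n$ and $|\partial_u\partial_vL|\le\beta/n^2$.

Let $\psi(s)=s-\frac{\sin2\pi s}{2\pi}$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. This function is $C^2$, with $0\le\psi'\le2$ and $|\psi''|\le7$. So $G=\psi\circ L$ is admissible, and we set $f_1=f_G$. Since $G(x^S)=1$ for $S\in\cF$, the functions $f_0$ and $f_1$ agree on $\cF$.

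It remains to estimate $\mu(f_1)$. For uniform $x\in\{-1,1\}^V$, any sign vector $y$ and any real $s$, we have $\E[e^{s\langle x,y\rangle/n}]\le e^{s^2/(2n)}$. By Jensen's inequality,
$$\E[G]\le2\,\E[L]\le2\Big(\frac{\ln(m+1)}\beta+\frac\beta{2n}\Big)\le\frac14.$$
Also $\E[\cosh(\lambda t)]\le e^{8\beta/n}\le e^{1/5}\le\frac54$. Therefore $\E[Z]\le\frac52$, and Jensen's inequality gives
$$\mu(f_1)\ge\lambda+1-\ln\tfrac52\ge\max f_0+\ln\tfrac65\ge\max f_0+\tfrac16.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\ln(m+1)\le n/640$. In case (i), apply Lemma~\ref{lem:pair} to $\cF$. In case (ii), run the algorithm on $f_0$, and let $\cF$ consist of its queries and its output. The algorithm then behaves identically on $f_1$. In both cases
$$(1-\epsilon)\mu(f_1)\le\max f_0\le\mu(f_1)-\tfrac16,$$
so $\epsilon(\lambda+1)\ge\frac16$.

In case (iii), run the algorithm on the monotone version of $f_0$, and let $\cF$ consist of its queries. It returns the same estimate for the monotone version of $f_1$. The two expectations are at most $2(\lambda+1)$ and differ by at least $\frac16$, so $4\epsilon(\lambda+1)\ge\frac16$.

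Since $\lambda+1\le18\sqrt{\ln(m+1)}$, each case gives $\ln(m+1)\ge(432\epsilon)^{-2}$.
\end{proof}

\subsection{A family with the same power of $1/\epsilon$}

We use the following result, but only with an error $\eta$ of order $1/\log(2/\epsilon)$.

\begin{theorem}[{\cite[Theorem 1.2]{AUV}}]\label{thm:AUV}
For $n\ge2$ and $\eta\in(0,\frac12]$, there is a random set $X\subset V$ with $n^{O(\eta^{-4}\log(1/\eta))}$ possible values such that $(1-\eta)\mu(f)\le\E[f(X)]\le\mu(f)$ for every nonnegative submodular $f$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $k=\lceil2\log_2(4/\epsilon)\rceil$ and $\eta=1/k$. Let $X$ be the set from Theorem~\ref{thm:AUV}, complemented with probability $\frac12$. Let $Y$ be a uniformly random set with probability $1-\eta$, and let it be $\emptyset$ or $V$ with probability $\eta/2$ each.

The distributions of $X$, $Y$ and $R$ are invariant under complementation. Under each of them, any function $h$ has expectation $\frac12(\E[h_{\sym}]+h(\emptyset)+h(V))$. Moreover $\E[h_{\sym}(Y)]=(1-\eta)\mu(h_{\sym})$. Applying Theorem~\ref{thm:AUV} to $h_{\sym}$, we obtain
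\begin{equation}\label{eq:sandwich}
\E[h(Y)]\le\E[h(X)]\le\E[h(R)]\qquad\text{for every submodular }h:2^V\to\R.
\end{equation}

Let $\ell$ be the least integer for which $p_0=1-(1-2^{-k})^\ell\ge\frac12$. Then $\ell\le2^k$ and $p_0\le\frac12+2^{-k}$. For an $\ell\times k$ array $\mathbf S$ of sets, define
$$T(\mathbf S)=\bigcup_{i=1}^\ell\bigcap_{j=1}^kS_{ij}.$$
Let $f$ be nonnegative and submodular. When all entries but $S_{ij}$ are fixed, $T$ has the form $A\cup(B\cap S_{ij})$. This map preserves unions and intersections, so $f\circ T$ is submodular in each entry. Let $\mathbf X,\mathbf Y,\mathbf R$ be arrays of independent copies of $X,Y,R$. Replacing one entry at a time and using \eqref{eq:sandwich} gives
\begin{equation}\label{eq:hybrid}
\E[f(T(\mathbf Y))]\le\E[f(T(\mathbf X))]\le\E[f(T(\mathbf R))].
\end{equation}

Let $F(p)$ be the expectation of $f$ when each element is included independently with probability $p$. This function is nonnegative. It is concave, since $F''$ is a sum of expected mixed second differences of $f$. Hence $F(p)\ge(1-2|p-\frac12|)\mu(f)$. The right side of \eqref{eq:hybrid} equals $F(p_0)$.

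For the left side, generate $Y_{ij}$ by first drawing $p_{ij}\in\{0,\frac12,1\}$ and then including each element independently with probability $p_{ij}$. Here $\E[p_{ij}]=\frac12$ and $\E[p_{ij}^2]=\frac{1+\eta}4$. Given all the $p_{ij}$, the set $T(\mathbf Y)$ contains each element independently with probability
$$P=1-\prod_{i=1}^\ell\Big(1-\prod_{j=1}^kp_{ij}\Big).$$
We have $\E[P]=p_0$. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances, so
$$\Var(P)\le\ell\Big(\frac{1+\eta}4\Big)^k\le e\,2^{-k}.$$
Thus $\E|P-\frac12|\le\sqrt{e\,2^{-k}+4^{-k}}\le2\cdot2^{-k/2}\le\epsilon/2$. The left side of \eqref{eq:hybrid} is therefore $\E[F(P)]\ge(1-\epsilon)\mu(f)$.

Let $\cD$ be the distribution of $T(\mathbf X)$, complemented with probability $\frac12$. Applying the bounds above to $f$ and to $S\mapsto f(V\setminus S)$, we get
$$(1-\epsilon)\mu(f)\le\E_{S\sim\cD}[f(S)]\le\frac{F(p_0)+F(1-p_0)}2\le\mu(f).$$
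We used $k\ell$ copies of $X$, so the support has size $n^{O(2^kk^5\log k)}=n^{O(\epsilon^{-2}\log^6(2/\epsilon))}$.
\end{proof}

\section{Universal families for determinantal functions}

We now prove Theorems~\ref{thm:graph}, \ref{thm:size} and \ref{thm:charp}. Two classical results will be used.

\paragraph{The Golden--Thompson inequality.}
For Hermitian matrices $A,B$ of the same order, $\Tr e^{A+B}\le\Tr(e^Ae^B)$; see \cite[Section IX.3]{Bhatia}.

\paragraph{Spherical codes.}
Let $N(m,\alpha)$ be the largest number of unit vectors in $\R^m$ with pairwise angles at least $\alpha\in(0,\frac\pi2)$. Kabatiansky and Levenshtein \cite{KL} proved that
\begin{equation}\label{eq:KL}
\limsup_{m\to\infty}\frac{\ln N(m,\alpha)}m\le(1+\tau)\ln(1+\tau)-\tau\ln\tau,\qquad\tau=\frac{1-\sin\alpha}{2\sin\alpha}.
\end{equation}
For $\cos\alpha=4\epsilon\le\frac12$, the right side is $O(\epsilon^2\ln(1/\epsilon))$.

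\subsection{Examples of determinantal functions}\label{sec:examples}

Diagonal matrices and constants give all modular functions. Jacobi's identity $\det\Sigma_{V\setminus S}=\det\Sigma\cdot\det(\Sigma^{-1})_S$ shows that the class is closed under replacing $S$ by $V\setminus S$. It therefore contains $f_{\sym}$ along with $f$. For a log-determinant function with real $\Sigma$, the function $\frac12f_{\sym}$ is Gaussian mutual information.

Let $B$ be a complex matrix whose columns are divided into blocks indexed by $V$, and let $\rho(S)=\rk(B_S)$ be the rank of the blocks in $S$. Then
$$\rho(S)=\lim_{s\to\infty}\frac{\ln\det(I+sB^*B)_S}{\ln s}.$$
So $\rho$ and its \emph{connectivity function} $\rho_{\sym}$ are determinantal. The same holds over every field of characteristic zero, because the subfield generated by the entries of $B$ embeds in $\C$.

In particular, the indicator of $S\cap e\ne\emptyset$ is determinantal for every $e\subset V$. Its symmetrization is the cut function of the hyperedge $e$. For $e=\{u,v\}$, subtracting the indicator of $v\in S$ gives the cut function of an arc from $u$ to $v$.

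\subsection{A graph below a determinantal function}

The edge weights will be squared norms of the blocks of $\phi(\ln\Sigma)$, where
$$\phi(t)=\operatorname{sign}(t)\sqrt{\ln\cosh t}.$$
This choice makes the lower and upper estimates below meet exactly.

\begin{lemma}\label{lem:scalar}
For all real $a,b$, we have $(\phi(a)-\phi(b))^2\le4\ln\cosh\frac{a-b}2$.
\end{lemma}

\begin{proof}
Put $u(t)=\ln\cosh t$. The function $\sqrt u$ is concave on $[0,\infty)$ if $2uu''\le(u')^2$. This inequality reads $\ln(1+\sinh^2t)\le\sinh^2t$, so it holds.

We need $|\phi(a)-\phi(b)|\le2\phi(|a-b|/2)$. If $a$ and $b$ have opposite signs, this is concavity applied to $|a|$ and $|b|$. Otherwise, subadditivity of $\phi$ on $[0,\infty)$ gives $|\phi(a)-\phi(b)|\le\phi(|a-b|)\le2\phi(|a-b|/2)$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $A,B$ be positive definite, with eigenvalues $a_i,b_j$ and orthonormal eigenbases $e_i,e'_j$. Put $p_{ij}=|\langle e_i,e'_j\rangle|^2$. Then
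$$\sum_{i,j}p_{ij}\ln(a_i+b_j)\le\ln\det(A+B)\le\frac12\sum_i\ln(1+a_i^2)+\frac12\sum_j\ln(1+b_j^2).$$
\end{lemma}

\begin{proof}
For $s>0$, the Golden--Thompson inequality gives $\Tr e^{-s(A+B)}\le\sum_{i,j}p_{ij}e^{-s(a_i+b_j)}$. The matrix $(p_{ij})$ is doubly stochastic, so
$$\Tr\big(e^{-s}I-e^{-s(A+B)}\big)\ge\sum_{i,j}p_{ij}\big(e^{-s}-e^{-s(a_i+b_j)}\big).$$
The lower bound follows by integration, using $\ln z=\int_0^\infty(e^{-s}-e^{-sz})\frac{ds}s$.

For the upper bound, let $X=[A\ \ I]$ and $Y=[I\ \ B]$, so that $XY^*=A+B$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $|\det XY^*|^2\le\det(XX^*)\det(YY^*)$. The right side is $\det(I+A^2)\det(I+B^2)$.
\end{proof}

Diagonal blocks would correspond to loops, which no cut can collect. We remove them by a change of basis inside each block.

\begin{lemma}\label{lem:scale}
For every positive definite block matrix $\Sigma$, there is an invertible block-diagonal $D$ such that all diagonal blocks of $\phi(\ln(D\Sigma D^*))$ are zero.
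\end{lemma}

\begin{proof}
For $z>0$, let $g(z)=\int_0^{\ln z}\phi(t)\,dt$. This is a nonnegative $C^1$ function that tends to infinity at $0$ and at $\infty$, and $zg'(z)=\phi(\ln z)$. We minimize $\Tr g(D\Sigma D^*)$ over invertible block-diagonal $D$. On a sublevel set, the eigenvalues of $D\Sigma D^*$ are bounded away from $0$ and $\infty$, and hence so are the singular values of $D$. Thus the minimum is attained.

Let $\Sigma'=D\Sigma D^*$ at a minimizer, and let $M=\phi(\ln\Sigma')$. For every Hermitian block-diagonal $H$,
$$0=\frac d{ds}\Big|_{s=0}\Tr g\big((I+sH)\Sigma'(I+sH)\big)=\Tr\big(g'(\Sigma')(H\Sigma'+\Sigma'H)\big)=2\Tr(HM).$$
Taking $H$ to be the block-diagonal part of $M$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The required inequalities are linear in $(f,w)$, so they are preserved by nonnegative combinations. They also imply $w_{uv}\le f_{\sym}(\{u\})$, so they pass to limits by compactness. Constants satisfy them with $w=0$. We may therefore assume $f(S)=\ln\det\Sigma_S$.

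Replacing $\Sigma$ by $D\Sigma D^*$, with $D$ block-diagonal and invertible, adds a modular function to $f$ and does not change $f_{\sym}$. By Lemma~\ref{lem:scale}, we may assume that $M=\phi(\ln\Sigma)$ has zero diagonal blocks. Define
$$w_{uv}=\|M_{uv}\|_F^2+\|M_{vu}\|_F^2,$$
where $M_{uv}$ is the $(u,v)$ block and $\|\cdot\|_F$ is the Frobenius norm. Let $e^{\lambda_i}$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. Then
$$|w|=\|M\|_F^2=\sum_i\ln\cosh\lambda_i.$$

Fix $S$, and let $J$ be the diagonal matrix with entries $1$ on the blocks in $S$ and $-1$ elsewhere. The matrix $\frac12(\Sigma+J\Sigma J)$ is the direct sum of $\Sigma_S$ and $\Sigma_{V\setminus S}$, so
$$f_{\sym}(S)=\ln\det(\Sigma+J\Sigma J)-\sum_i\ln(2e^{\lambda_i}).$$
Apply Lemma~\ref{lem:det} to $\Sigma$ and $J\Sigma J$. The latter has the same eigenvalues, with eigenvectors $Je_j$. The upper bound gives
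$$f_{\sym}(S)\le\sum_i\ln\frac{1+e^{2\lambda_i}}{2e^{\lambda_i}}=|w|.$$
The matrix $p_{ij}=|\langle e_i,Je_j\rangle|^2$ is doubly stochastic. So the lower bound and Lemma~\ref{lem:scalar} give
\begin{align*}
f_{\sym}(S)&\ge\sum_{i,j}p_{ij}\ln\frac{e^{\lambda_i}+e^{\lambda_j}}{2e^{(\lambda_i+\lambda_j)/2}}
=\sum_{i,j}p_{ij}\ln\cosh\frac{\lambda_i-\lambda_j}2\\
&\ge\frac14\sum_{i,j}p_{ij}\big(\phi(\lambda_i)-\phi(\lambda_j)\big)^2
=\frac14\|MJ-JM\|_F^2.
\end{align*}
The $(u,v)$ block of $MJ-JM$ is $\pm2M_{uv}$ if $S$ separates $u$ and $v$, and zero otherwise. Hence the last expression equals $\cut_w(S)$.
\end{proof}

\subsection{Logarithmic and linear universal families}

\begin{proof}[Proof of Corollary~\ref{cor:separate}]
With $w$ from Theorem~\ref{thm:graph}, every $A\subset V$ satisfies
$$\E[f_{\sym}(S)]\ge\E[\cut_w(S)]\ge\theta|w|\ge\theta f_{\sym}(A).$$
Now add $f(\emptyset)+f(V)\ge0$ to both sides, and use $\theta\le1$.
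\end{proof}

This gives the upper bounds in Theorem~\ref{thm:size}. Assign to each element a word in $\{-1,1\}^m$, so that any two words differ in at least $\theta m$ positions. Let $S_i$ consist of the elements whose $i$th symbol is $1$. By Corollary~\ref{cor:separate}, the family $\{S_1,\dots,S_m\}$ achieves the factor $\theta$ for symmetric functions. Together with the complements, it achieves $\theta/2$ in general.

For $\theta=\frac12$, take the rows of a Hadamard matrix of order $n/2$ and their negatives. For $\theta=\frac12-\epsilon$, take random words of length $m=\lceil\epsilon^{-2}\ln n\rceil$. By Hoeffding's inequality, a given pair is too close with probability at most $e^{-2\epsilon^2m}\le n^{-2}$, so some choice works for all pairs.

\subsection{Lower bounds on the size}

Call a weighted directed graph \emph{one-way} if its total weight is $1$ and all its arcs go from some set $A$ to $V\setminus A$. Its directed and undirected cut functions are determinantal, and both have maximum $1$. The next two propositions therefore give all the lower bounds in Theorem~\ref{thm:size}.

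\begin{proposition}
If $|\cF|=m\ge1$ and $n>2m+2+\log_2m$, then there is a one-way graph in which the weight leaving any $S\in\cF$ and the weight entering it are both less than $\frac14$.
\end{proposition}

\begin{proof}
Let $K\subset\R^V$ be the orthogonal complement of the all-ones vector and the vectors $x^S$, $S\in\cF$. Its dimension is $k\ge n-m-1$. Delete the elements on which $K$ vanishes identically; they will be isolated vertices. On the remaining elements, $K^\perp$ is spanned by the restrictions of the same $m+1$ vectors.

The nowhere-zero vectors are dense in $K$. Since $K$ projects isomorphically onto some $k$ coordinates, these vectors have at least $2^k$ sign patterns. On the other hand, $K^\perp$ projects injectively to some set of at most $m+1$ coordinates, so it contains at most $2^{m+1}$ sign vectors. As $2^k>m2^{m+1}$, one of the patterns $\sigma$ has the property that the coordinatewise product $\sigma x^S$ lies outside $K^\perp$ for every $S\in\cF$.

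The vectors of $K$ with sign pattern $\sigma$ form a nonempty open subset of $K$. So we can choose one of them, $z$, such that
$$\sum_v|z_v|x^S_v=\langle z,\sigma x^S\rangle\ne0\qquad\text{for all }S\in\cF.$$
Its positive and negative parts $z^+$ and $z^-$ have equal sums, which we scale to $1$. Give the arc $(u,v)$ the weight $z^+_uz^-_v$. This is a one-way graph.

For $S\in\cF$, orthogonality gives $z^+(S)=z^-(S)$; call this number $a$. The displayed sum equals $4a-2$, so $a\ne\frac12$. The weights leaving and entering $S$ are both $a(1-a)<\frac14$.
\end{proof}

\begin{proposition}
There is an absolute constant $c>0$ such that the following holds for $\epsilon\in(0,\frac18]$ and $n\ge n_0(\epsilon)$. If $1\le|\cF|\le\frac{c\ln n}{\epsilon^2\ln(1/\epsilon)}$, then there is a one-way graph in which the weight leaving any $S\in\cF$ and the weight entering it are both less than $\frac14-\frac\epsilon2$.
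\end{proposition}

\begin{proof}
Put $k=\lfloor\sqrt n\rfloor$, and choose $k$ disjoint groups of $k$ elements. By \eqref{eq:KL}, if $c$ is small and $n$ is large, any $k$ unit vectors in $\R^{\cF}$ include two with inner product greater than $4\epsilon$.

Fix a group and a probability distribution $q$ on $\cF$. Apply this fact to the unit vectors $(\sqrt{q_S}\,x^S_v)_{S\in\cF}$, with $v$ in the group. We find a pair that is separated with probability less than $\frac12-2\epsilon$ under $q$. By the minimax theorem, there is a distribution on the pairs of the group such that every $S\in\cF$ separates the random pair with probability at most $\frac12-2\epsilon$.

Draw one pair from each group independently, orient it at random, and give it weight $1/k$. The arcs form a matching, so the graph is one-way. Each arc leaves a given $S\in\cF$ with probability at most $\frac14-\epsilon$, and the same holds for entering. By Hoeffding's inequality, the conclusion fails with probability at most $2|\cF|e^{-\epsilon^2k/2}$. This is less than $1$ for large $n$.
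\end{proof}

\subsection{A lower bound in positive characteristic}

As in \cite{CUV}, we use polynomials of about half the maximum degree. In odd characteristic a hyperplane does not contain half of the space, so we use lexicographic halfspaces instead.

\begin{proof}[Proof of Theorem~\ref{thm:charp}]
Write $p=2k+1$, and identify $V$ with $\F_p^d=\{-k,\dots,k\}^d$, ordered coordinatewise. Let $s(x)$ be the integer sum of the coordinates of $x$. Let $W$ be the space of functions $V\to\F_p$ given by polynomials of degree less than $kd$. Let $\rho(S)$ be the dimension of the restriction of $W$ to $S$. This is the rank function of an $\F_p$-representable matroid, and it is invariant under affine bijections of $V$. Put $f=\rho_{\sym}$.

For $a\in V$, consider the polynomial
$$N_a(x)=\prod_{i=1}^d\prod_{j=-k}^{a_i-1}(x_i-j).$$
It has degree $s(a)+kd$, is nonzero at $a$, and vanishes unless $x\ge a$. Hence the $N_a$ are linearly independent functions. Each monomial $\prod_ix_i^{a_i+k}$ is a combination of the $N_b$ with $b\le a$. Since exponents can be reduced using $x_i^p=x_i$, the $N_a$ with $s(a)<0$ form a basis of $W$. At most $n/p$ points have $s(a)=0$, so
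$$r:=\rho(V)=|\{a:s(a)<0\}|\ge n/3.$$

We first show $\max f=r$, following the argument of \cite{CUV}. A product of two members of $W$ has degree less than $(p-1)d$. Each of its monomials has an exponent below $p-1$, and therefore sums to zero over $V$. So a matrix $B$ whose rows form a basis of $W$ satisfies $BB^T=0$. Let $A$ index $r$ independent columns. Then $B_{V\setminus A}B_{V\setminus A}^T=-B_AB_A^T$ is invertible, so $\rho(V\setminus A)=r$ and $f(A)=r$.

Let $U$ be the set of nonzero points whose first nonzero coordinate is positive. Both $V\setminus U$ and $-U$ are closed downward. On a downward closed set, $N_a$ vanishes unless $a$ belongs to the set. Hence
$$\rho(V\setminus U)\le|\{a\notin U:s(a)<0\}|,\qquad\rho(U)=\rho(-U)\le|\{a\in U:s(a)>0\}|,$$
and so
$$f(U)\le|\{a\in U:s(a)>0\}|-|\{a\in U:s(a)<0\}|.$$
Negating all coordinates after the first nonzero one is an involution of $U$. It sends points with $s(a)>2k$ to points with negative sum. Therefore
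$$f(U)\le|\{a\in V:0<s(a)\le2k\}|=O(n/\sqrt d).$$
The last step is the Berry--Esseen theorem. Its constant does not depend on $p$, because a random coordinate has mean $0$, absolute value at most $k$, and variance at least $k^2/3$.

Finally, let $S$ be the image of $U$ under a uniformly random affine bijection. The affine group is $2$-transitive and $|U|=\frac{n-1}2$, so $S$ separates each pair with probability $\frac{n+1}{2n}$. Replace $S$ by $\emptyset$ with probability $\frac1{n+1}$, and then complement it with probability $\frac12$. The resulting distribution is invariant under complementation and separates each pair with probability $\frac12$. It is therefore uniformly pairwise independent. Every set in its support has value $0$ or $f(U)=O(r/\sqrt d)$.
\end{proof}

\section{Conclusions}

We do not know whether a constant fraction of the maximum requires $n^{\Omega(1)}$ sets for general nonnegative submodular functions. By Theorem~\ref{thm:size}, any superlogarithmic lower bound for a fixed factor below $\frac14$ must use functions that are not determinantal. For matching a random set, it remains open whether the factor $\log n$ between the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} is needed. It is also open whether pairwise independence gives a constant factor for linear matroids when the characteristic is polynomially large in $n$.

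\paragraph{AI use statement:}
The proofs and the text of this paper were produced by Claude, an AI system. They have not been independently verified.

\end{document}
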